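# The Round Complexity of Efficient PAC Learning from the Crowd

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rounds of interaction are needed for crowdsourced PAC learning with noisy labels and pairwise comparisons. For VC dimension $d$ and error rate $\epsilon$, we show that the optimal $r$-round query complexity is $d/\epsilon$ times the $r$-fold iterated logarithm of $1/\epsilon$ when running time is unrestricted. For polynomial-time learners with $r\ge2$ and $1/\mathrm{poly}(d)\le\epsilon\le\log^{-2}d$, the optimal factor is the $(r-1)$-fold iterated logarithm of $d$. This second lower bound assumes exponential hardness of LPN over large fields, and it holds for a class that is easy to learn from correct labels. Computational efficiency therefore costs exactly one round when $\epsilon$ is polynomially small.

## 1 Introduction

Crowdsourcing platforms work in batches. A requester posts many tasks, waits for the answers, and only then decides what to post next. The cost is set by the number of queries, and the delay by the number of batches, or *rounds*.

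The theory of crowdsourced PAC learning has concentrated on the cost. Annotating a whole sample by majority vote takes one round, but needs logarithmically many queries per instance. Awasthi et al. [ABHM17] avoided this by interleaving annotation with learning. Shen and Zeng [SZ20] then showed that almost all of the labels can be replaced by pairwise comparisons. Both algorithms use logarithmically many rounds. This leaves a question that, to our knowledge, has not been studied: *is interleaving necessary, and how much of it is needed?*

We define the *overhead* of a learner as its number of queries divided by $d/\epsilon$, the optimal sample size with correct labels. We write $\ell_r$ for the $r$-fold iterated logarithm. The first answer ignores running time.

**Theorem 1 (Theorem 5, informal).** *The optimal worst-case overhead with $r$ rounds is $\Theta(\ell_r(1/\epsilon))$. In particular, constant overhead takes $\log^*(1/\epsilon)\pm O(1)$ rounds.*

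The algorithm behind this theorem trains on slightly mislabeled data, which in general is computationally hard.

### 1.1 Main results: the price of efficiency

We determine the tradeoff for polynomial-time learners as well, for classes that are efficiently learnable from correct labels.

**Theorem 2 (Theorems 6 and 7, informal).** *Let $r\ge2$ and $1/\mathrm{poly}(d)\le\epsilon\le\log^{-2}d$. Overhead $O(\ell_{r-1}(d))$ is achievable in $r$ rounds and polynomial time. If LPN over large fields is exponentially hard, this is optimal, even with comparisons.*

At $\epsilon=1/d$ the optimal overheads are as follows.

| Rounds | 1 | 2 | 3 | $r\ge2$ |
|---|---|---|---|---|
| Unrestricted time | $\log d$ | $\log\log d$ | $\log\log\log d$ | $\ell_r(d)$ |
| Polynomial time | $\log d$ | $\log d$ | $\log\log d$ | $\ell_{r-1}(d)$ |

In the worst case, a second round gives an efficient learner no asymptotic gain, while a third reduces its overhead exponentially. A few more rounds allow almost all labels to be replaced by comparisons (Theorem 13).

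### 1.2 Overview of techniques

**1) Filtering in batches.** We keep the three-phase boosting scheme of [Sch90, ABHM17]. The sequential filter is replaced by votes of rapidly growing size, and the first of them is taken before the classifier under test exists. Only the last phase needs a round of its own.

**2) Two nested hyperplanes.** In our hard class, the positive instances lie on a rare hidden hyperplane, and a second hyperplane describes exceptions among them. The learner needs many reliably labeled positives to find the first hyperplane. Only after that can it locate the exceptions, and labeling them takes one more round.

**3) Opening LPN samples.** A learner can obtain the true labels of $\Omega(d)$ adaptively chosen instances, whereas a reduction from LPN does not know which of its samples are noisy. We mix in outliers that the reduction does know. With small but sufficient probability, these are the only outliers that the learner inspects.

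## 2 Related Works

**Learning from the crowd.** The closest works are [ABHM17, SZ20] and the extension [ZS23] to an adversarial majority. They measure overhead against $m_{\epsilon,\delta}=\Theta(\frac d\epsilon\log\frac1\epsilon)$ and do not restrict rounds. Remark 9 restates our results against that benchmark. The use of comparisons to reduce labeling to a threshold search also appears in [XZS+17].

**Learning with bounded noise.** The rate $\frac d\epsilon\log\frac1\epsilon$, which is our case $r=1$, is known for passive learning with Massart noise [MN06]. Fully adaptive label complexity is analyzed up to logarithmic factors in [HY15]. Cryptographic gaps in *sample* complexity go back to [DGR99]. The gap proved here concerns rounds.

**Rounds in noisy computation.** Iterated-logarithm tradeoffs are known for OR, maximum and top-$k$ selection [GS10, AAAK17, CMM20]. Our schedule of votes and the counting in Lemma 14 adapt ideas from this literature. The simulation of comparisons by noisy values is used in [CMM20]. These problems involve neither generalization nor computational hardness.

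## 3 Preliminaries

Let $\mathcal F$ be a class of real-valued functions on $\mathcal X$, and let $\mathcal H=\{\mathrm{sign}(f):f\in\mathcal F\}$ have VC dimension $d\ge1$, where $\mathrm{sign}(0)=1$. The target is $h^*=\mathrm{sign}(f^*)$, and the true comparison is $Z^*(x,x')=\mathrm{sign}(f^*(x)-f^*(x'))$. Instances come from an unknown distribution $\mathcal D$, and $\mathrm{err}(h)=\Pr_{x\sim\mathcal D}(h(x)\ne h^*(x))$.

**Crowd model.** Each query goes to a fresh random worker. Answers are independent. A label is correct with probability at least $\frac12+\alpha$, and a comparison with probability at least $\frac12+\beta$. These probabilities may depend on the query. This covers both the perfect and the reliable workers of [SZ20].

**Learning in rounds.** An $r$-round learner draws unlabeled instances and submits $r$ batches of queries about them. Each batch may depend on the instances and on all earlier answers. The learner must output $\hat h$ with $\mathrm{err}(\hat h)\le\epsilon$ with probability at least $1-\delta$. Throughout, $\epsilon\le\frac12$, and $\alpha,\beta,\delta\in(0,\frac12)$ are constants. Hidden constants may depend on $\alpha,\beta,\delta$, but never on $r$, $d$ or $\epsilon$.

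Logarithms are binary. For $x\ge1$, put $\ell_0(x)=x$ and $\ell_{j+1}(x)=\max\{1,\log\ell_j(x)\}$. Since $1+\log C\le C$ for $C\ge2$, induction gives
$$\ell_j(Cx)\le C\,\ell_j(x)\qquad(C\ge2).\tag{3.1}$$
For upper bounds it suffices to prove expected error $O(\epsilon)$ and to bound the expected number of queries. One then shrinks $\epsilon$ by a constant factor, aborts at a constant multiple of the expected cost, and applies Markov's inequality.

**Standard PAC learning.** Our efficient algorithms use the assumption of [ABHM17].

**Assumption 1.** A polynomial-time algorithm returns an efficiently evaluable hypothesis in $\mathcal H$ that is consistent with any given correctly labeled sample.

Let $\mathcal A$ run this algorithm on three equal disjoint parts of its input and return the majority vote. The next lemma is an in-expectation form of the super-sampling lemma of [ABHM17].

**Lemma 3.** *Draw $N$ instances, retain each $x$ independently with probability $w(x)$, and label the retained ones correctly. On this sample $\mathcal A$ returns $h$ with*
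$$\mathbb E\,\mathbb E_{x\sim\mathcal D}\big[w(x)\mathbf 1\{h(x)\ne h^*(x)\}\big]=O(d/N).$$

### 3.1 An unrestricted approach and its limitation

Fix $L_0\ge2$ and put $L_j=\ell_j(L_0)$. A *level-$j$ vote* on $x$ is the majority of $O(L_{j+1})$ labels, enough to be wrong with probability at most $\sigma_j=1/(100L_j^2)$.

We run the following filter only for $t$ with $L_{t-1}\ge2$. If more rounds are available we use the largest such $t$. It has $L_t<2$, so only a constant factor is lost.

> **Algorithm 1: Filter$(S,g,t,B)$**, for a classifier $g$ and a subset $B\subseteq S$.
>
> 1. In round $i=1,\dots,t-1$, take a level-$(t-i)$ vote on each surviving $x\in S$. Discard $x$ if the vote equals $g(x)$.
> 2. In round $t$, take a level-0 vote on each survivor and each member of $B$. Return these instances, labeled by their votes.

The classifier $g$ is not needed until round 1 has ended, and $B$ is not needed until round $t$.

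**Lemma 4.** *Let $S$ be an i.i.d. sample independent of $g$. An instance misclassified by $g$ is discarded with probability at most $2\sigma_{t-1}$. The expected number of labels is*
$$O\big(|S|L_t+(\mathrm{err}(g)|S|+\mathbb E|B|)L_1\big).$$

Running filters of lengths $1,\dots,r$ side by side gives the optimal unrestricted learner.

**Theorem 5 (Unrestricted time).** *Let $r\ge1$. Every class of VC dimension $d$ can be learned in $r$ rounds with $O(\frac d\epsilon\ell_r(\frac1\epsilon))$ labels. For all $d\ge d_0$ and $\epsilon\le\epsilon_0$, where $d_0,\epsilon_0$ are constants, some class of VC dimension $d$ requires $\Omega(\frac d\epsilon\ell_r(\frac1\epsilon))$ labels and comparisons in total in $r$ rounds.*

This learner may leave $\Theta(d)$ wrong labels in its training set, so it cannot be implemented with Assumption 1.

## 4 Main Algorithm and Performance Guarantee

> **Algorithm 2: Main Algorithm.** Set $N=L_0=\lceil d/\epsilon\rceil$.
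>
> **Phase 1 (round 1).** Label $\lceil\sqrt\epsilon N\rceil$ fresh instances by level-0 votes. Apply $\mathcal A$ to obtain $h_1$.
>
> **Phase 2 (rounds $1,\dots,r-1$).** Draw a set $S$ of $N$ fresh instances, and put each in $B$ independently with probability $\sqrt\epsilon$. Let $h_2=\mathcal A(\mathrm{Filter}(S,h_1,r-1,B))$.
>
> **Phase 3 (round $r$).** Draw $N$ fresh instances, and label those with $h_1(x)\ne h_2(x)$ by level-0 votes. Apply $\mathcal A$ to them to obtain $h_3$.
>
> **Return** $\hat h=\mathrm{Maj}(h_1,h_2,h_3)$.

**Theorem 6 (Upper bound).** *Under Assumption 1, for every $r\ge2$, Algorithm 2 gives a polynomial-time $r$-round learner whose number of labels is*
$$O\Big(\frac d\epsilon\,\ell_{r-1}\Big(\frac d\epsilon\Big)+\frac d{\sqrt\epsilon}\log\frac d\epsilon\Big).\tag{4.1}$$

The matching lower bound uses learning parity with noise (LPN) over large fields. A *random hyperplane* is $V=\{(a,\langle a,\xi\rangle):a\in\mathbb F_q^n\}$ for a uniform $\xi\in\mathbb F_q^n$. Given $V$, an *LPN sample* is uniform on $V$ with probability $1-\eta$, and uniform on $\mathbb F_q^{n+1}$ otherwise.

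**Assumption 2.** There are constants $\gamma,\kappa\in(0,1)$ and primes $q=q(n)$ with $n^{\omega(1)}\le q\le2^n$ such that the following holds for $\eta=n^{-\gamma}$. Every polynomial-size circuit family distinguishes polynomially many LPN samples from uniform vectors with advantage at most $2^{-\kappa\eta n}$, for all large $n$.

Guessing $n+1$ noiseless samples gives advantage about $e^{-\eta n}$. The assumption says that this is optimal up to the constant in the exponent. It is stronger than polynomial hardness, and it agrees with the best known attacks over large fields, which are variants of Gaussian elimination [KL24].

**Theorem 7 (Lower bound).** *Under Assumption 2, there are a constant $c>0$ and classes $\mathcal H_n$ of VC dimension $d=\Theta(n)$, satisfying Assumption 1, with the following property. Let $r=r(n)\ge2$ and $n^{-O(1)}\le\epsilon\le\frac1{20}$. Consider any polynomial-time $r$-round learner that makes at most $c\,\frac n\epsilon\,\ell_{r-1}(n)$ label and comparison queries and outputs an efficiently evaluable classifier. For some target, distribution and crowd, it achieves error at most $\epsilon$ with probability only $o(1)$.*

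**Remark 8.** For $d^{-O(1)}\le\epsilon\le\log^{-2}d$, the second term of (4.1) is $O(d/\epsilon)$, so Theorems 6 and 7 match. The unrestricted overhead is $\Theta(\ell_r(d))$ when $\epsilon=d^{-\Theta(1)}$, and $\Theta(\ell_{r+1}(d))$ when $\epsilon=\log^{-2}d$. Efficiency thus costs one round in the first case and two in the second. With a single round, level-0 votes on $N$ instances give overhead $O(\log d)$, which is optimal by the case $r=2$.

**Remark 9.** Consider the budget $O(m_{\epsilon,\delta})$ of [ABHM17, SZ20], with $d^{-o(1)}\le\epsilon\le\log^{-2}d$. An unrestricted learner meets it in one round. Under Assumption 2, a polynomial-time learner needs *exactly three* rounds in the worst case, because $\ell_2(d/\epsilon)=O(\log\frac1\epsilon)$ while $\log d=\omega(\log\frac1\epsilon)$.

Algorithm 2 takes at most $3N$ level-0 votes, so all of them are correct except with probability at most $\epsilon$. The next three propositions concern the run in which these votes are replaced by the true labels.

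### 4.1 Analysis of Phase 1

The first classifier only has to be accurate enough that its mistakes can be labeled at full price.

**Proposition 10.** *We have $\mathbb E\,\mathrm{err}(h_1)=O(\sqrt\epsilon)$. Phase 1 uses $O(\sqrt\epsilon N\log N)$ labels.*

### 4.2 Analysis of Phase 2

The filter collects most mistakes of $h_1$, and $B$ keeps $h_2$ accurate elsewhere. Lemma 3 bounds unconditional mass, so we need no lower bound on $\mathrm{err}(h_1)$. This removes the Anti-Anti-Concentrate step of [SZ20].

**Proposition 11.** *We have $\mathbb E\,\mathrm{err}(h_2)=O(\sqrt\epsilon)$, and the set where both $h_1$ and $h_2$ err has expected mass $O(\epsilon)$. Phase 2 uses $O(N\ell_{r-1}(N)+\sqrt\epsilon N\log N)$ labels in expectation.*

### 4.3 Analysis of Phase 3

**Proposition 12.** *The set where $h_1\ne h_2$ and $h_3$ errs has expected mass $O(\epsilon)$. Phase 3 uses $O(\sqrt\epsilon N\log N)$ labels in expectation.*

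### 4.4 Replacing labels by comparisons

As in [SZ20], labels can be inferred by comparison with two support instances. We find these once, by two-level sampling in the style of [FR75].

**Theorem 13.** *Let $r\ge2$, let $s\ge1$ be an integer, and put $P=2s\,\epsilon^{-1/(2s)}$. Under Assumption 1, $\mathcal H$ can be learned in polynomial time and $r+2s+3$ rounds with $O(P\log P)$ labels. The number of comparisons is (4.1) plus $O(\frac1\epsilon\log\frac1\epsilon)$.*

For constant $s$, the labels number an arbitrarily small power of $1/\epsilon$. For $s=\lceil\log\frac1\epsilon\rceil$, they number $\tilde O(\log\frac1\epsilon)$, independently of $d$.

## 5 Lower Bounds

Both lower bounds take $\mathcal F=\mathcal H$ and use the same crowd. Put $\rho=\min\{\frac12-\alpha,\frac14-\frac\beta2\}$ and $\lambda=(1-\rho)/\rho>3$. A *read* of an item returns its label, flipped independently with probability $\rho$. A label query is answered by one read. A comparison is answered by the sign of the difference of one read of each item, and is wrong with probability at most $2\rho\le\frac12-\beta$. Thus $Q$ queries use at most $2Q$ reads.

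Given a threshold $T\ge1$, an item is *heavy* if it is read more than $T$ times. With few rounds, it is hard to concentrate reads on rare items.

**Lemma 14.** *Let the items be positive independently with probability $\pi\le\frac12$. If an $r$-round algorithm makes at most $R$ reads, then the number $H$ of heavy positive items satisfies*
$$\mathbb E\,2^H\le\exp\big(C_0\pi R/\ell_{r-1}(T)\big),$$
*where $C_0$ depends only on $\rho$.*

### 5.1 Opening LPN samples

Lemma 14 assumes that the instances reveal nothing about the labels. The next lemma transfers such conclusions to instances that hide their labels only computationally.

Let $(b_i,\omega_i)$ be polynomially many i.i.d. pairs, where $b_i\in\{0,1\}$ is a hidden bit and $\omega_i$ is a *hint* from a set of polynomial size. Assume that $\phi(\omega):=\Pr(b_i=1\mid\omega_i=\omega)\le1-2\eta$ for every $\omega$. Each pair receives a vector, in one of two ways.

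- In the *planted* experiment, the vector is uniform on a common random hyperplane if $b_i=1$, and uniform on $\mathbb F_q^{n+1}$ otherwise.
- In the *null* experiment, all vectors are uniform and independent of the pairs.

Put $k=\lfloor\kappa n/100\rfloor$. A *test* is a polynomial-size randomized procedure that sees all vectors and hints and may adaptively open hidden bits. Once it has opened $k$ ones, it must stop and accept or reject.

**Lemma 15.** *Under Assumption 2, a test that accepts with probability at most $2^{-\eta n}$ in the null experiment accepts with probability $o(1)$ in the planted experiment.*

### 5.2 The hard class

Instances are pairs $x=(z,z')$ of vectors in $\mathbb F_q^{n+1}$. For all linear subspaces $V,V'$, the class $\mathcal H_n$ contains the classifier
$$h_{V,V'}(z,z')=1\iff z\in V\text{ and }z'\notin V'.$$
This is a nested difference in the sense of [HSW90].

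For the target, take independent random hyperplanes $V,V'$, and put $p=10\epsilon$. To generate an item, draw independent bits $u\sim\mathrm{Ber}(p)$ and $v\sim\mathrm{Ber}(\frac12)$. Draw $z$ uniformly from $V$ if $u=1$, and from the whole space otherwise. Draw $z'$ in the same way from $V'$ and $v$. Put $y=1$ if $(u,v)=(1,0)$, and $y=-1$ otherwise.

For each item, $y=h^*(x)$ except with probability $2/q$. The learner draws polynomially many items, so we may generate reads from $y$ at the cost of $o(1)$ in every probability. Set
$$T=\big\lfloor\tfrac12\log_\lambda(1/\eta)\big\rfloor=\Theta(\log n).$$
Call an item with $u=v=1$ an *exception*. For a learner as in Theorem 7 and a small enough $c$, we prove two statements.

**Proposition 16.** *With probability $1-o(1)$, fewer than $k$ exceptions are heavy.*

**Proposition 17.** *The probability that fewer than $k$ exceptions are heavy and $\mathrm{err}(\hat h)\le\epsilon$ is $o(1)$.*

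## 6 Conclusion

We have determined the tradeoff between rounds and queries in crowdsourced PAC learning, and shown that polynomial time shifts it by one or two rounds in natural regimes. The computational bound is conditional, and we have shown it to be tight for $d^{-O(1)}\le\epsilon\le\log^{-2}d$. It remains open to cover all $\epsilon$, to weaken Assumption 2, and to find the optimal dependence on $\alpha,\beta,\delta$.

## References

- [AAAK17] A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity. COLT 2017.
- [ABHM17] P. Awasthi, A. Blum, N. Haghtalab, Y. Mansour. Efficient PAC learning from the crowd. COLT 2017.
- [AHLZ24] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? COLT 2024.
- [AHV25] J. Asilis, M. M. Høgsgaard, G. Velegkas. On agnostic PAC learning in the small error regime. NeurIPS 2025.
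- [CMM20] V. Cohen-Addad, F. Mallmann-Trenn, C. Mathieu. Instance-optimality in the noisy value- and comparison-model. SODA 2020.
- [DGR99] S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. SIAM J. Comput., 1999.
- [FR75] R. Floyd, R. Rivest. Expected time bounds for selection. Commun. ACM, 1975.
- [GS10] N. Goyal, M. Saks. Rounds vs. queries tradeoff in noisy computation. Theory of Computing, 2010.
- [HLW94] D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. Inf. Comput., 1994.
- [HSW90] D. Helmbold, R. Sloan, M. Warmuth. Learning nested differences of intersection-closed concept classes. Machine Learning, 1990.
- [HY15] S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.
- [KL24] J. Kim, C. Lee. Reduce and Prange. IACR ePrint 2024/276.
- [MN06] P. Massart, É. Nédélec. Risk bounds for statistical learning. Ann. Statist., 2006.
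- [Sch90] R. Schapire. The strength of weak learnability. Machine Learning, 1990.
- [SZ20] J. Shen, S. Zeng. Efficient PAC learning from the crowd with pairwise comparisons. arXiv:2011.01104.
- [XZS+17] Y. Xu, H. Zhang, A. Singh, A. Dubrawski, K. Miller. Noise-tolerant interactive learning using pairwise comparisons. NeurIPS 2017.
- [ZS23] S. Zeng, J. Shen. Semi-verified PAC learning from the crowd. AISTATS 2023.

## A Omitted Proofs from Section 3

**Proof of Lemma 3.** By [AHLZ24], the majority of three runs of a consistent learner on independent samples of size $m$ has expected error $O(d/m)$ under any distribution. So $\mathcal A$ has expected error $O(d/(K+1))$ on $K\ge0$ examples.

Let $W=\mathbb E\,w(x)$, which we may assume is positive. The number of retained instances is $K\sim\mathrm{Bin}(N,W)$. Given $K$, they are i.i.d. with density $w/W$ relative to $\mathcal D$. The quantity in the lemma is therefore at most $W\cdot O(d)\cdot\mathbb E\frac1{K+1}$. Finally, $\mathbb E\frac1{K+1}\le\frac1{(N+1)W}$. ∎

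**Proof of Lemma 4.** For $1\le j\le t-1$ we have $L_{j-1}=2^{L_j}\ge2L_j$. A misclassified instance is discarded only by a wrong vote, which has probability at most $\sum_{j=1}^{t-1}\sigma_j\le2\sigma_{t-1}$.

Any instance costs at most $O(L_1+\dots+L_t)=O(L_1)$ labels. This accounts for $B$ and for the misclassified instances. For any other instance, the first vote costs $O(L_t)$, and a level-$(j-1)$ vote is taken only if the level-$j$ vote was wrong. The later votes thus cost $\sum_{j=1}^{t-1}\sigma_jO(L_j)=O(1)$ in expectation. ∎

**Proof of Theorem 5, upper bound.** Take $L_0=1/\epsilon$ and assume $L_{r-1}\ge2$. Put $\epsilon_j=\epsilon L_j^2$ for $j<r$, and $\epsilon_r=\epsilon$. Draw independent samples $S_j$ of size $\lceil d/\epsilon_j\rceil=O(d/\epsilon_j)$. We build a classifier $g_j$ at the end of each round $j$.

Label $S_1$ by level-0 votes in round 1. For each $j\ge2$, run
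$$\mathrm{Filter}\big(S_j,\ g_1,\ j,\ \{x\in S_j:g_1(x)\ne g_{j-1}(x)\}\big)$$
in rounds $1,\dots,j$, and label the instances it does not return by $g_1$. Each argument is available when the filter needs it. Obtain $g_j$ by applying Lemma 19 to the labeled $S_j$.

Given the earlier classifiers, the labeled instances of $S_j$ are i.i.d. Let $\tau_j$ be their probability of being mislabeled. We show by induction that $\mathbb E\tau_j\le\epsilon$, so that Lemma 19 gives $\mathbb E\,\mathrm{err}(g_j)\le26\epsilon_j$.

First, $\tau_1\le\sigma_0\le\epsilon$. For $j\ge2$, a wrong label arises in one of two ways. Either a level-0 vote is wrong, or both $g_1$ and $g_{j-1}$ err on a discarded instance. By Lemma 4,
$$\mathbb E\tau_j\le\sigma_0+2\sigma_{j-1}\cdot26\epsilon L_{j-1}^2\le\epsilon.$$
Hence $g_r$ has expected error at most $26\epsilon$.

By Lemma 4, the expected cost of $S_j$ is $O(|S_j|(L_j+\epsilon L_1^3))=O(|S_j|L_j)$. The total is $O(\frac d\epsilon)\big(L_r+\sum_{j<r}1/L_j\big)=O(\frac d\epsilon L_r)$. ∎

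**Proof of Theorem 5, lower bound.** Use the crowd of Section 5. Let $\pi=20\epsilon$, let $\mathcal D$ be uniform on $\lfloor d/(2\pi)\rfloor$ points, and let $\mathcal H$ consist of the labelings with at most $d$ positives. Make each point positive independently with probability $\pi$. With probability $1-e^{-\Omega(d)}$ there are between $0.4d$ and $d$ positives. On other labelings we stop the learner at its budget.

Put $T=\lfloor\log_\lambda\frac1{4\pi}\rfloor$. By (3.1), $\ell_{r-1}(T)=\Omega(\ell_r(1/\epsilon))$. If the budget is a small enough multiple of $\frac d\epsilon\ell_r(\frac1\epsilon)$, Lemma 14 gives $\mathbb E2^H\le2^{d/20}$. So with probability $1-e^{-\Omega(d)}$ we have $H\le0.1d$, and at least $0.3d$ positives are not heavy.

Let $G$ be the set of non-heavy points on which $\hat h=1$. If $|G|\le0.2d$, then $\hat h$ misses at least $0.1d$ positives. Suppose $|G|>0.2d$. Given the transcript, the labels in $G$ are independent, and each is positive with probability at most $2\pi\lambda^T\le\frac12$. Then $G$ contains at least $0.05d$ negatives with probability $1-e^{-\Omega(d)}$. In both cases $\mathrm{err}(\hat h)\ge0.1\pi=2\epsilon$. ∎

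## B Omitted Proofs from Section 4

**Proof of Proposition 10.** Apply Lemma 3 with $w=1$ and sample size $\lceil\sqrt\epsilon N\rceil$. Each vote costs $O(\log N)$ labels. ∎

**Proof of Proposition 11.** Given $h_1$, the filter returns each $x\in S$ independently with some probability $w(x)$. The set $B$ ensures $w\ge\sqrt\epsilon$ everywhere, and Lemma 4 gives $w\ge\frac12$ where $h_1$ errs. Both error bounds follow from Lemma 3, since $d/N\le\epsilon$. The cost follows from Lemma 4 and Proposition 10. ∎

**Proof of Proposition 12.** Given $h_1$ and $h_2$, apply Lemma 3 with $w=\mathbf 1\{h_1\ne h_2\}$. The expected number of votes is at most $N\,\mathbb E[\mathrm{err}(h_1)+\mathrm{err}(h_2)]=O(\sqrt\epsilon N)$. ∎

**Proof of Theorem 6.** The majority errs only if $h_1$ and $h_2$ both err, or if they disagree and $h_3$ errs. Its expected error is therefore $O(\epsilon)$, and the expected costs sum to (4.1). The actual run differs from the analyzed one with probability at most $\epsilon$. Rescaling $\epsilon$ and applying Markov's inequality as in Section 3 completes the proof. ∎

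**Proof of Theorem 13.** We first find the support instances, assuming correct answers. Let $m=\lceil\epsilon^{-1/2}\rceil$. A set of $O(m)$ instances can be sorted in one round by comparing all ordered pairs. The point where the label changes can then be found in $s$ rounds, each with $O(\epsilon^{-1/(2s)})$ evenly spaced label queries.

Apply this procedure to $m$ fresh instances. Let $x^-$ be a highest negative and $x^+$ a lowest positive among them, treating a missing one as $-\infty$ or $+\infty$. Their *gap* is $\{x:f^*(x^-)<f^*(x)<f^*(x^+)\}$. A new instance lies in the gap only if it is the unique highest negative or the unique lowest positive of all $m+1$. By symmetry, the gap has expected mass at most $2/m$.

Draw $m^2$ further instances, and find those in the gap with one round of comparisons. Abort if there are more than $20m/\delta$ of them, which has probability at most $\delta/10$. Otherwise apply the procedure to them and update $x^-$ and $x^+$. By the same symmetry, the new gap has expected mass at most $2/m^2\le2\epsilon$.

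This takes $2s+3$ rounds, $O(1/\epsilon)$ comparisons and $O(P)$ labels. Repeat each comparison $O(\log\frac1\epsilon)$ times and each label query $O(\log P)$ times. Then all majorities are correct except with probability $\delta/10$.

Now run Algorithm 2, replacing each level-$j$ vote by majority votes on $Z^*(x,x^+)$ and $Z^*(x^-,x)$, each with error at most $\sigma_j/2$. The outcome is $1$ if the first is positive, $-1$ if only the second is, and "gap" otherwise. Omit from training any instance whose level-0 outcome is "gap".

Outside the gap, these outcomes are votes of the required accuracy. Inside it, we have $w=0$ in each use of Lemma 3. So Propositions 10–12 hold with errors measured outside the gap. The gap adds $O(\epsilon)$ to the expected error and $O(\epsilon N\log N)$ to the expected cost. ∎

## C Omitted Proofs from Section 5

**Proof of Lemma 14.** Given the transcript, the labels are independent. An item read at most $t$ times is positive with conditional probability at most $2\pi\lambda^t$.

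We use the following observation. Let $J_1,\dots,J_r$ be disjoint sets that cover the heavy items, where $J_j$ is determined before the answers of round $j$. Condition on the transcript at that moment and on the labels in $J_1,\dots,J_{j-1}$. Suppose that the expected number of positives in $J_j$ is then always at most $\mu_j$. A Bernoulli variable $X$ satisfies $\mathbb E2^X\le e^{\mathbb EX}$, so successive conditioning gives
$$\mathbb E2^H\le\exp(\mu_1+\dots+\mu_r).$$

Put $a=1/(2\log\lambda)$ and $A=2\log(2/a)\ge4$.

*Case 1: $\ell_{r-1}(T)<A$.* At most $R$ items are ever read. Each is positive with probability $\pi$ when first selected, independently of the past. So $\mathbb E2^H\le e^{\pi R}$, which suffices if $C_0\ge A$.

*Case 2: $\ell_{r-1}(T)\ge A$.* Set $t_r=T$ and $t_{j-1}=a\log t_j$ for $j=r,\dots,2$. Then $t_{r-i}\ge\frac a2\ell_i(T)$ for $0\le i\le r-1$. Indeed, for $i\ge1$, induction gives
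$$t_{r-i}\ge a\big(\ell_i(T)-\log(2/a)\big)\ge\tfrac a2\ell_i(T).$$
Also $\sqrt{t_j}=\lambda^{t_{j-1}}\ge t_{j-1}$ and $t_j\ge4^{t_{j-1}}\ge2t_{j-1}$.

Put an item in $J_j$ if $j$ is the first round after which its number of reads exceeds $t_j$. These sets cover the heavy items, and $|J_j|\le R/t_j$. We can take $\mu_1=\pi R/t_1$. For $j\ge2$, an item of $J_j$ had at most $t_{j-1}$ earlier reads, so we can take
$$\mu_j=\frac{2\pi R\lambda^{t_{j-1}}}{t_j}\le\frac{2\pi R}{t_{j-1}}\le\frac{2^{3-j}\pi R}{t_1}.$$
The sum is at most $5\pi R/t_1$. Hence $C_0=\max\{A,10/a\}$ works. ∎

**Proof of Lemma 15.** Put $\eta'=\eta/(1-\eta)$ and $F=\lceil44\eta k\rceil$. For large $n$ we have $\eta\le\eta'\le2\eta$ and $F\le k$. Note that $(1-\eta')(1-\eta)=1-2\eta$.

We build an LPN distinguisher as follows.

1. Sample the hints, and declare item $i$ a *carrier* with probability $\phi(\omega_i)/(1-2\eta)$.
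2. Declare each carrier a *decoy* with probability $\eta'$.
3. Give each non-decoy carrier its own challenge vector, and give all other items uniform vectors.
4. Run the test, answering an opening with 1 exactly for the non-decoy carriers.
5. Accept if the test accepts, or as soon as $F$ decoys have been opened.

All coins can be simulated with total error $2^{-n}$, which does not affect the estimates below.

*The challenge consists of LPN samples.* Set $b_i=1$ exactly when item $i$ received a noiseless sample. Given the hint, this has probability $\phi(\omega_i)$. So the bits, hints and vectors follow the planted experiment. Let $\theta$ be the probability that the test accepts when it is answered truthfully.

Call a carrier with $b_i=0$ an *outlier*. Its vector is uniform whether or not it is a decoy. Condition on all vectors, hints, bits and carrier flags, and on the coins of the test. This fixes the truthful run. The outliers are still decoys independently, each with probability $\eta'/(2\eta)\ge\frac12$.

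With conditional probability at least $2^{-F}$, the first $F$ outliers opened in the truthful run (or all of them, if there are fewer) are decoys. In that case the distinguisher follows the truthful run until it ends or opens $F$ decoys. It therefore accepts with probability at least $2^{-F}\theta$.

*The challenge is uniform.* All vectors are now independent of the decoy flags. Each newly opened carrier is a decoy with probability $\eta'$, independently of the past. If $F$ decoys are opened, they occur among the first $k+F$ opened carriers. This has probability at most
$$\binom{k+F}F(2\eta)^F\le\Big(\frac{4ek\eta}F\Big)^F\le4^{-F}.$$

The null experiment can be generated with the same carrier flags. The only difference is that a carrier opens as 1 with probability $1-2\eta$ there, and with probability $1-\eta'$ here. Each opened one multiplies the likelihood ratio by $1/(1-\eta)$, and each opened zero by at most 1. So the simulated test accepts with probability at most $(1-\eta)^{-k}2^{-\eta n}\le4^{\eta k}2^{-\eta n}$.

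Assumption 2 now gives
$$2^{-F}\theta\le2^{-\kappa\eta n}+4^{-F}+4^{\eta k}2^{-\eta n}.$$
Since $F+2\eta k\le0.46\kappa\eta n+1$ and $\eta n\to\infty$, we get $\theta\le2^{-F}+4\cdot2^{-\kappa\eta n/2}=o(1)$. ∎

In the next two proofs, the learner's polynomially many items are generated in advance. Its bounds on time, rounds and queries are enforced in the null experiment too. Let $R=2c\frac n\epsilon\ell_{r-1}(n)$ be the bound on its reads.

In both proofs the hidden bit is one of $u,v$, and the hint consists of the other bit and the first $T$ reads of the item. The prior odds that the hidden bit equals 1 are at most 1. Its posterior odds are thus at most $\lambda^T\le\eta^{-1/2}$. Hence $\phi\le1/(1+\sqrt\eta)\le1-2\eta$ for large $n$, as Lemma 15 requires.

**Proof of Proposition 16.** Let the hidden bit be $u$, and use the vectors of Lemma 15 as the components $z$. The test chooses $V'$ itself and generates each $z'$ from $v$.

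It runs the learner for $r-1$ rounds, taking the first $T$ reads of each item from the hint. When an item becomes heavy, the test opens it, which determines $y$, and generates the further reads itself. It then receives the queries of round $r$. Without answering them, it opens each item with $v=1$ that these queries make heavy. It accepts exactly when it has opened $k$ ones.

In the planted experiment this simulation is exact, and the test accepts whenever the learner makes $k$ exceptions heavy. By Lemma 15, it remains to bound the acceptance probability in the null experiment.

Consider the null run without stopping at $k$ ones. Condition on all $z$, $z'$ and $v$. The bits $u$ remain i.i.d. $\mathrm{Ber}(p)$. The number of opened ones is $H+H'$, where $H$ counts the items with $(u,v)=(1,0)$ that are heavy after $r-1$ rounds, and $H'$ counts the heavy exceptions.

Reads of items with $v=1$ are independent of all the bits $u$, so they can be treated as internal randomness. Lemma 14, applied to the items with $v=0$ over $r-1$ rounds, gives
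$$\mathbb E2^H\le\exp\big(C_0pR/\ell_{r-2}(T)\big).$$
The learner's transcript and $H$ are independent of the bits $u$ of the items with $v=1$. At most $R/T$ of those items are heavy. So the expectation of $2^{H'}$, given the transcript and $H$, is at most $e^{pR/T}$. Therefore
$$\mathbb E2^{H+H'}\le\exp\big((C_0+1)pR/\ell_{r-2}(T)\big).$$

By (3.1), $\ell_{r-1}(n)=\ell_{r-2}(\log n)=O(\ell_{r-2}(T))$. The exponent is thus $O(cn)$, which is at most $k/4$ for small $c$. The test accepts with probability at most $2^{-k}e^{k/4}\le2^{-k/2}\le2^{-\eta n}$. ∎

**Proof of Proposition 17.** Let the hidden bit be $v$, and use the vectors of Lemma 15 as the components $z'$. The test chooses $V$ itself and generates each $z$ from $u$.

It runs the learner for all $r$ rounds. An item with $u=0$ is known to be negative and is never opened. An item with $u=1$ is opened when it becomes heavy. The opened ones are therefore exactly the heavy exceptions. The test rejects if it opens $k$ of them.

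Otherwise it obtains $\hat h$. From $\lceil2n/p\rceil$ further items it selects the first $n$ with $u=1$. It rejects if there are too few, which has probability $e^{-\Omega(n)}$. It accepts if $\hat h$ agrees with the first read on at least $0.55n$ of the selected items. This step opens nothing.

In the null experiment, the bits $v$ of the selected items are fair coins, independent of their instances and of $\hat h$. So are their first reads. By Hoeffding's inequality, the test accepts with probability at most $e^{-n/200}\le2^{-\eta n}$.

In the planted experiment, suppose that $\mathrm{err}(\hat h)\le\epsilon$. Then $\hat h$ disagrees with the first read of each selected item independently, with probability at most $\epsilon/p+1/q+\rho\le0.35+1/q$. So on the event in the proposition, the test accepts with probability $1-o(1)$. By Lemma 15, that event has probability $o(1)$. ∎

## D Proof of Theorem 7

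We first check the properties of $\mathcal H_n$. A set is shattered by subspaces exactly when it is linearly independent, so subspaces have VC dimension $n+1$. By Sauer's lemma, $\mathcal H_n$ realizes at most $\binom D{\le n+1}^2$ labelings of $D$ points. Lemma 18 then gives $d\le10(n+1)$. Taking $V'=\{0\}$ shows that $d\ge n+1$.

For Assumption 1, let $\hat V$ be the span of the components $z$ of the positive examples. Let $\hat V'$ be the span of the components $z'$ of the negative examples with $z\in\hat V$. Then $\hat V\subseteq V$, and hence $\hat V'\subseteq V'$. So $h_{\hat V,\hat V'}$ is correct on the positive examples, and it is correct on the negative ones by construction. Gaussian elimination computes it in polynomial time.

By Propositions 16 and 17, the learner achieves error at most $\epsilon$ with probability $o(1)$ on average over $V$ and $V'$. The same is therefore true for some fixed pair. ∎

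## E Useful Lemmas

**Lemma 18.** *If $a+b\ge1$ and $2^D\le\binom D{\le a}\binom D{\le b}$, then $D\le5(a+b)$.*

*Proof.* We may assume $x=D/(a+b)\ge1$. The product is at most $\binom{2D}{\le a+b}\le(2ex)^{a+b}$. So $2^x\le2ex$, which forces $x<5$. ∎

The next bound is not new, and [AHV25] prove a sharper high-probability version. We include a short proof of the form used above.

**Lemma 19.** *Given $N$ i.i.d. pairs $(x,\tilde y)$ with $x\sim\mathcal D$ and $\Pr(\tilde y\ne h^*(x))=\tau$, an unrestricted learner can output $g$ with $\mathbb E\,\mathrm{err}(g)\le15d/N+11\tau$.*

*Proof.* Fix a tuple of $N+1$ instances. Let $W_t\subseteq\{-1,1\}^{N+1}$ consist of the labelings within Hamming distance $t$ of one realized by $\mathcal H$. By Sauer's lemma and Lemma 18, $W_t$ has VC dimension at most $5(d+t)$.

By [HLW94], the subgraph of the cube induced by a set of VC dimension $D$ has an orientation with out-degrees at most $D$. Fix such an orientation for each $W_t$. Orient each edge of the whole cube as in the first $W_t$ that contains both endpoints. The edges at a labeling of distance $t$ are oriented by $W_t$ or $W_{t+1}$. Its out-degree is thus at most $5(d+t)+5(d+t+1)\le15d+10t$.

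The learner picks a uniformly random position among $N+1$. To predict on $x$, it inserts $x$ there. The training labels determine an edge, and the learner predicts according to its head.

By exchangeability, the probability of disagreeing with a fresh $\tilde y$ is the expected out-degree of the full noisy labeling divided by $N+1$. That labeling has expected distance at most $\tau(N+1)$ from $\mathcal H$, so the probability is at most $15d/N+10\tau$. Passing from $\tilde y$ to $h^*(x)$ adds at most $\tau$. ∎
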